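\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{nas}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{ozn}{Definition}[section]
\newtheorem{exm}{Example}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\md}{\mathcal}
\newcommand{\E}{\mathsf E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Optimal and minimax interpolation of processes with periodically correlated increments observed with noise, without the minimality condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate a linear functional of the values that a continuous time process with periodically correlated $d$th increments takes on a bounded set. The process is observed outside this set with periodically correlated noise, and the law of its initial values is unknown. The existing solution assumes a minimality condition that cannot hold in this infinite dimensional setting, and it leaves part of the observations unused. We find the optimal estimate and its error for arbitrary integrable trace class spectral densities. For sixteen pairs of classes, given by power constraints on the increments and band constraints on the noise (with boundedly invertible weight operators), we prove that least favourable densities exist and that nonlinear estimates do not lower the minimax error. When the constraints are on traces, we prove that a saddle point exists, describe all saddle points, and reduce the problem to a finite dimensional one. Under a trace constraint on the increments, with $N+1$ consecutive periods missing, we find the exact asymptotics of the minimax error for rescaled continuous weight functions. In the same setting the estimates used previously lose a factor whose order, for the worst functional, is exactly $N^{2d}$.
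\end{abstract}

\section*{Introduction}

This article concerns interpolation of a process $\xi(t)$, $t\in\mathbb R$, whose increments of order $d$ and step $\tau T$ are periodically correlated with period $T$. The sum $\zeta=\xi+\eta$, where $\eta$ is a periodically correlated noise, is observed outside a set $E\subset[0,(N+1)T)$. The quantity to be estimated is $A_E\xi=\int_Ea(t)\xi(t)\,dt$.

The projection method of interpolation is due to Kolmogorov \cite{Kol}. For stationary processes with non-invertible spectral densities it was developed, by means of Hellinger integrals, by Salehi \cite{Sal} and Klotz \cite{Klotz} in finite dimension and by Makagon \cite{Mak} in Hilbert space. Missing values of scalar integrated time series were treated by Kohn and Ansley \cite{KA}, who used diffuse initial values, and by Pe\~na and Maravall \cite{PM}.

The game formulation for an unknown spectrum goes back to Grenander \cite{Gre}. For its development see Taniguchi \cite{Tan}, Franke \cite{Fra} and the survey by Kassam and Poor \cite{KP}. Golubev and Pinsker \cite{GP} studied minimax interpolation of responses of a linear system. Korobochkin and Kurkin \cite{KK} gave sufficient conditions for a saddle point under moment constraints on the spectra; see also \cite{Kur}.

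The closest work is that of Luz and Moklyachuk \cite{LM}, who posed the present problem for $E=[0,(N+1)T)$. Their Theorem 2.1 gives an estimate and its error for known densities $f$ and $g$. Their Theorem 3.1 gives equations for least favourable densities, whose existence is not proved. Both theorems assume the minimality condition
\begin{equation}\label{min}
\int_{-\pi}^{\pi}\frac{\lambda^{2d}}{|1-e^{i\lambda\tau}|^{2d}}
\Tr\big[(f(\lambda)+\lambda^{2d}g(\lambda))^{-1}\big]\,d\lambda<\infty .
\end{equation}
Analogous conditions are assumed for vector sequences in \cite{LM22} and, recently, for random fields in \cite{MM}.

Two difficulties remain. First, $f+\lambda^{2d}g$ is a trace class operator on an infinite dimensional space. Its eigenvalues tend to zero, so \eqref{min} never holds. Second, the projection in \cite{LM,LM22} uses only increments that lie on one side of the gap. It omits observed combinations that bridge the gap, such as $\zeta(t+T)-\zeta(t-T)$ for $t\in E=[0,T)$ and $d=\tau=1$. The resulting estimate need not be optimal, even for scalar sequences that satisfy \eqref{min}.

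We remove both difficulties. Section \ref{s1} fixes the notation. In Section \ref{s2} we solve the classical problem for all spectral densities and every measurable $E$ (Theorem \ref{t1}). Section \ref{s3} treats the classes of \cite{LM}, with boundedly invertible weight operators. Least favourable densities exist for all of them (Theorem \ref{t2}). For trace and weighted trace constraints we characterize the saddle points, and for trace constraints we obtain a finite dimensional problem (Theorem \ref{t3}). For the two other classes of signals a minimax estimate with a bounded characteristic need not exist (Example \ref{e2}), and we give no saddle point equations. Theorems \ref{t4} and \ref{t5} concern a trace constraint on the signal and $N+1$ missing periods. They give the asymptotic minimax error and the exact worst-case order $N^{2d}$ of the gain over estimates of the form used in \cite{LM}.

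\section{Preliminary results}\label{s1}

\subsection{Periodically correlated processes and their spectral densities}

Let $K=L_2([0,T);\mathbb C)$, with inner product $\la\cdot,\cdot\ra$ linear in the first argument, norm $\|\cdot\|$ and a fixed orthonormal basis $(e_n)$. The operator $y\mapsto\la y,x\ra x$ is denoted by $x^{\otimes2}$. Let $m$ be the measure $d\lambda/2\pi$ on the circle $\mathbb T=[-\pi,\pi)$. We write $L_1,L_2,L_\infty$ for the spaces of $K$-valued functions on $(\mathbb T,m)$, and $(y,z)=\int\la y,z\ra\,dm$ whenever the integral exists. The Fourier coefficients of $y$ are $y_j$, and $\md P$ is the space of $K$-valued trigonometric polynomials. Pointwise relations hold $m$-almost everywhere.

All processes $Y$ are complex valued, measurable and centred, with $\E|Y(t)|^2$ locally integrable. Mean square continuity is not required. As in \cite{LM}, we cut $Y$ into the $K$-valued sequence $Y_j(x)=Y(x+jT)$. Put
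\[
y[Y]=\sum_j\int_0^Ty_j(x)Y_j(x)\,dx,\qquad y\in\md P .
\]

\begin{ozn}
A \emph{spectral density} is a measurable function $g$ on $\mathbb T$ whose values are nonnegative trace class operators on $K$ and for which $\int\Tr g\,dm<\infty$. A process $\eta$ is \emph{periodically correlated with spectral density} $g$ if $\E|y[\eta]|^2=(gy,y)$ for all $y\in\md P$.
\end{ozn}

Up to transposition, this is the density used in \cite{LM}. Every spectral density is that of a circularly symmetric Gaussian process.

\subsection{Processes with periodically correlated $d$th increments}

Fix integers $d,\tau\ge1$ and put
\[
\xi^{(d)}(t)=\sum_{n=0}^d(-1)^n\binom dn\xi(t-n\tau T),\qquad
w(\lambda)=(1-e^{-i\tau\lambda})^d .
\]
Then $y[\xi^{(d)}]=(wy)[\xi]$ for $y\in\md P$.

\begin{ozn}
A \emph{model with densities} $(F,g)$ is a pair of uncorrelated processes $\xi,\eta$ such that $\xi^{(d)}$ and $\eta$ are periodically correlated with spectral densities $F$ and $g$.
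\end{ozn}

Only increments with the given step are constrained. In the notation of \cite{LM}, $F=|w|^2\lambda^{-2d}f$. The increments of $\zeta=\xi+\eta$ have the spectral density
\[
\Phi=F+|w|^2g .
\]

\section{Hilbert space projection method of interpolation}\label{s2}

Let $E\subset[0,(N+1)T)$ be measurable, and let $a\in L_2(E)$, $a\ne0$, be extended by zero. We call $E=[0,(N+1)T)$ the \emph{full gap}. Put $a_j(x)=a(x+jT)$, $E_j=\{x\in[0,T):x+jT\in E\}$ and
\[
A=\sum_{j=0}^Na_je^{ij\lambda},\qquad
\Pi y=\sum_{j=0}^N1_{E_j}y_je^{ij\lambda},\qquad \md M=\Pi L_1 .
\]
Thus $A_E\xi=A[\xi]$. The projection $\Pi$ is bounded from $L_1$ to $L_\infty$, and $(y,c)=(\Pi y,c)$ for $c\in\md M$. We regard $\md M$ as a closed subspace of $L_2$.

A linear estimate based on a bounded part of the record has the form $h[\zeta]$ with $h\in\md P$ and $\Pi h=0$. If $A-h=wu$ with $u\in\md P$, its error is $u[\xi^{(d)}]-h[\eta]$, which does not involve the initial values of $\xi$. Lemma \ref{gauss} below shows that no other estimates are needed. Accordingly, let
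\[
\md U=\{u\in L_\infty:\Pi(wu)=A\},\quad \md U_0=\md U\cap\md P,\quad
\md V=\{v\in\md P:\Pi(wv)=0\}.
\]
We call $u$ the \emph{characteristic} of the estimate and always write $h=A-wu$. For $u\in\md U_0$ the estimate $\widehat A_u=h[\zeta]$ has the mean square error
\begin{equation}\label{err}
\Delta(u;F,g)=(Fu,u)+(gh,h).
\end{equation}
Put $\Delta(F,g)=\inf_{u\in\md U_0}\Delta(u;F,g)$.

We use the summation operator of \cite{LM},
\[
Ry=\sum_{j=0}^Ne^{ij\lambda}\sum_{n\ge0}\binom{n+d-1}{d-1}y_{j+n\tau},\qquad y\in\md M .
\]
The binomial coefficients here are the Taylor coefficients of $(1-z)^{-d}$. Hence
\begin{equation}\label{R}
\Pi(wRy)=y,\qquad \|Ry\|_\infty\le\binom{N+d}{d}\sum_j\|y_j\| .
\end{equation}
In particular $b=RA$ belongs to $\md U_0$, and $\md U_0=b+\md V$.

\begin{lema}\label{appr}
Let $u\in\md U$, and let $\sigma$ be a finite measure singular with respect to $m$. There are uniformly bounded $u^{(n)}\in\md U_0$ that tend to $u$ $m$-a.e.\ and to $0$ $\sigma$-a.e.
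\end{lema}

\begin{proof}
Take a bounded version of $u$ that vanishes on an $m$-null set carrying $\sigma$. Approximate it in $L_1(m+\sigma;K)$ by continuous functions, project their values onto a ball containing the range of $u$, and take Fej\'er means. After passing to a subsequence, we have uniformly bounded $y^{(n)}\in\md P$ that tend to $u$ $(m+\sigma)$-a.e. By \eqref{R}, the polynomial $u^{(n)}=y^{(n)}+R(A-\Pi(wy^{(n)}))$ lies in $\md U_0$, and the added term tends to zero uniformly.
\end{proof}

For $u,u'\in\md U_0$ we have $\E|\widehat A_u-\widehat A_{u'}|^2=\|\Phi^{1/2}(u-u')\|_2^2$. So every $u\in\md U$ defines an estimate $\widehat A_u=\lim\widehat A_{u^{(n)}}$, the same sequence converging in mean square in every model. Formula \eqref{err} remains valid, and $\Delta(u;F,g)\ge\Delta(F,g)$.

\begin{lema}\label{ann}
A function $y\in L_1$ satisfies $(v,y)=0$ for all $v\in\md V$ if and only if $y=\bar wc$ for some $c\in\md M$.
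\end{lema}

\begin{proof}
Sufficiency follows from $(v,\bar wc)=(\Pi(wv),c)$. Conversely, choose $c\in\md M$ such that $(z,c)=(Rz,y)$ for all $z\in\md M$. For $v\in\md P$ we have $v-R\Pi(wv)\in\md V$. Therefore $(v,y)=(\Pi(wv),c)=(v,\bar wc)$, and $y=\bar wc$.
\end{proof}

A \emph{measurable estimate} is any Borel function of the observed path, regarded as an element of $L_{2,\mathrm{loc}}(\mathbb R\setminus E)$. The next proof adapts the device of diffuse initial values \cite{KA}.

\begin{lema}\label{gauss}
For every measurable estimate $\widetilde A$, the supremum of $\E|A_E\xi-\widetilde A|^2$ over the models with densities $(F,g)$ is at least $\Delta(F,g)$.
\end{lema}

\begin{proof}
Let $X,\eta,\eta'$ be independent circularly symmetric Gaussian processes with densities $F,g,g$. Fix $n\ge1$. Put $\xi_j=n\eta'_j$ for $-\tau d\le j<0$, and extend $\xi$ in both directions by $\xi^{(d)}=X$. In this Gaussian model the least error of a measurable estimate is the infimum of the errors of $h'[\zeta]$ over $h'\in\md P$ with $\Pi h'=0$.

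Division by $w$ gives $A-h'=wu+\rho$, where $u\in\md P$ and the frequencies of $\rho$ lie in $[-\tau d,-1]$. As $\Pi\rho=0$, we have $u\in\md U_0$. The error of $h'[\zeta]$ is $u[X]+n\rho[\eta']-h'[\eta]$, with variance
\[
D=(Fu,u)+n^2(g\rho,\rho)+(gh',h').
\]
Since $A-wu=h'+\rho$, the Cauchy--Schwarz inequality gives $\Delta(u;F,g)\le(1+n^{-2})D$. Thus $D\ge\Delta(F,g)/(1+n^{-2})$. Let $n\to\infty$.
\end{proof}

We now compute the projection. As in the method of Hellinger integrals \cite{Sal,Mak}, we invert $\Phi^{1/2}$ only on its range. If $y$ is measurable and $y(\lambda)\in\operatorname{ran}\Phi^{1/2}(\lambda)$, put
\[
Sy=\bar w\,\Phi^{-1/2}y,
\]
where $\Phi^{-1/2}y=\lim_{\varepsilon\downarrow0}(\Phi+\varepsilon I)^{-1/2}y$ is the preimage orthogonal to $\ker\Phi$. Let $\md M_\Phi$ consist of those $c\in\md M$ for which $Sc$ is defined and belongs to $L_2$. This space may be $\{0\}$.

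For $x\in K$ we have $|\la\bar wgA,x\ra|\le\la gA,A\ra^{1/2}\|\Phi^{1/2}x\|$. By the Riesz theorem, $s=S(gA)$ is defined and $\|s\|^2\le\la gA,A\ra$. Completing the square in \eqref{err}, we get
\begin{equation}\label{sq}
\Delta(u;F,g)=(gA,A)-\|s\|_2^2+\|\Phi^{1/2}u-s\|_2^2 .
\end{equation}

Consider the closed subspace $\md L=\{z\in L_2:z(\lambda)\perp\ker\Phi(\lambda)\}$, and let $\md N\subset\md L$ be the closure of $\Phi^{1/2}\md V$. If $z\in\md L$, then $\Phi^{1/2}z\in L_1$. By Lemma \ref{ann}, $z\perp\md N$ exactly when $\Phi^{1/2}z=\bar wc$ with $c\in\md M$. Thus
\begin{equation}\label{dec}
\md L=\md N\oplus S\md M_\Phi .
\end{equation}
Let $Sc^0$ be the projection of $\Phi^{1/2}b-s$ onto the second summand. For $u\in\md U$ and $c\in\md M_\Phi$ we have
\begin{equation}\label{pair}
(\Phi^{1/2}u,Sc)=(wu,c)=(A,c).
\end{equation}
Since $S$ is injective, $c^0$ is the unique solution in $\md M_\Phi$ of
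\begin{equation}\label{ceq}
(Sc^0+s,Sc)=(A,c)\qquad\text{for all }c\in\md M_\Phi .
\end{equation}
By \eqref{dec} and \eqref{pair}, $\Phi^{1/2}u-s-Sc^0$ belongs to $\md N$ for every $u\in\md U$. These elements are dense in $\md N$ already as $u$ runs over $\md U_0=b+\md V$. Hence \eqref{sq} yields
\begin{gather}
\Delta(F,g)=(gA,A)-\|s\|_2^2+\|Sc^0\|_2^2,\label{val}\\
\Delta(u;F,g)=\Delta(F,g)+\|\Phi^{1/2}u-s-Sc^0\|_2^2 .\label{pyth}
\end{gather}
Let $J$ be the isometry on $\md N$ that extends $\Phi^{1/2}v\mapsto v[\zeta^{(d)}]$. Then $\widehat A_u=\widehat A_b+J(\Phi^{1/2}(b-u))$, and the value \eqref{val} is attained by the mean square limit
\begin{equation}\label{est}
\widehat A=\widehat A_b+J(\Phi^{1/2}b-s-Sc^0).
\end{equation}

Finally, if $u\in\md U$ attains \eqref{val}, then \eqref{pyth} gives $\Phi u=\bar w(gA+c^0)$. Conversely, let $\Phi u=\bar w(gA+c)$ with $c\in\md M$. Then $c\in\md M_\Phi$ and $Sc=\Phi^{1/2}u-s$. By \eqref{pair}, $c$ solves \eqref{ceq}, so $c=c^0$ and $u$ attains \eqref{val}. We have proved the following theorem.

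\begin{thm}\label{t1}
Let $F$ and $g$ be arbitrary spectral densities.

{\rm(a)} Equation \eqref{ceq} has a unique solution $c^0\in\md M_\Phi$. The estimate \eqref{est} has the mean square error \eqref{val} in every model with densities $(F,g)$. No measurable estimate has a smaller maximal error over these models.

{\rm(b)} The error is zero if and only if $c^0=0$ and $\|s\|^2=\la gA,A\ra$ a.e.

{\rm(c)} A characteristic $u\in\md U$ is optimal if and only if
\begin{equation}\label{opt}
Fu=\bar w\,(gh+c)\qquad\text{for some }c\in\md M,
\end{equation}
and then $c=c^0$.
\end{thm}

The solution can also be obtained with bounded inverses only.

\begin{nas}
Let $\Phi_\varepsilon=\Phi+\varepsilon I$, $\varepsilon>0$. The operator $\mathbf P_\varepsilon c=\Pi(|w|^2\Phi_\varepsilon^{-1}c)$ is boundedly invertible on $\md M$. Put
\[
c_\varepsilon=\mathbf P_\varepsilon^{-1}\Pi\big(A-|w|^2\Phi_\varepsilon^{-1}gA\big),\qquad
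u_\varepsilon=\bar w\,\Phi_\varepsilon^{-1}(gA+c_\varepsilon).
\]
Then $\widehat A_b+J(\Phi^{1/2}(b-u_\varepsilon))\to\widehat A$ in mean square as $\varepsilon\downarrow0$.
\end{nas}

\begin{proof}
The derivation of \eqref{sq}--\eqref{pyth} needs only integrability of the operator norms, so it applies to $F+\varepsilon I$. The corresponding map $S$ is bounded and injective on $\md M$, and its range is closed by \eqref{dec}. Hence $\mathbf P_\varepsilon=S^*S$ is invertible and $c_\varepsilon$ solves \eqref{ceq}. Moreover, $u_\varepsilon$ is a limit of elements of $\md U_0$ in the norm $\|\Phi_\varepsilon^{1/2}\cdot\|_2$. So \eqref{pyth}, with the original $F$, holds for $u_\varepsilon$. The squared distance between the two estimates is therefore at most $\Delta(F+\varepsilon I,g)-\Delta(F,g)$. This tends to zero, as one sees by interchanging the infima over $\varepsilon$ and over $\md U_0$.
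\end{proof}

For the full gap, the estimates in \cite{LM} are obtained by adding to $\widehat A_b$ the increments $\zeta^{(d)}_j$ with $j\notin[0,N+\tau d]$. The bounded characteristics of this form make up the set
\[
\md U^-=\{u\in\md U:u_j=b_j\text{ for }0\le j\le N+\tau d\}.
\]

\begin{exm}
Let $N=0$, $E=[0,T)$, $g=0$, and let $F$ be constant. By Parseval's identity, every $u\in\md U^-$ has error at least $\la Fa,a\ra$. The characteristic $u=\bar wa/\binom{2d}d$ satisfies \eqref{opt} and has error $\la Fa,a\ra/\binom{2d}d$. In the scalar case this agrees with the classical interpolator \cite{PM}.
\end{exm}

\section{Minimax-robust method of estimation}\label{s3}

We consider the classes of \cite{LM}. In terms of $F$, and with $F_{nn}=\la Fe_n,e_n\ra$, the classes of signals are
\begin{align*}
\md D_{f0}^1&=\Big\{F:\int F\,dm=P\Big\},&
\md D_{f0}^3&=\Big\{F:\int F_{nn}\,dm=p_n,\ n\ge1\Big\},\\
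\md D_{f0}^2&=\Big\{F:\int\Tr F\,dm=p\Big\},&
\md D_{f0}^4&=\Big\{F:\int\Tr(B_1F)\,dm=p\Big\}.
\end{align*}
The classes of noises are
\begin{align*}
\md D_{Vg}^{U1}&=\Big\{g:V\le g\le U,\ \int g\,dm=Q\Big\},\\
\md D_{Vg}^{U2}&=\Big\{g:\Tr V\le\Tr g\le\Tr U,\ \int\Tr g\,dm=q\Big\},\\
\md D_{Vg}^{U3}&=\Big\{g:V_{nn}\le g_{nn}\le U_{nn},\ \int g_{nn}\,dm=q_n,\ n\ge1\Big\},\\
\md D_{Vg}^{U4}&=\Big\{g:\Tr(B_2V)\le\Tr(B_2g)\le\Tr(B_2U),\ \int\Tr(B_2g)\,dm=q\Big\}.
\end{align*}
Throughout, $V,U$ are spectral densities, $P$ is of trace class, $p>0$, $\sum p_n<\infty$, and $B_1,B_2$ are bounded positive operators with bounded inverses. We fix $k,l\in\{1,2,3,4\}$ and assume that $\md D=\md D_{f0}^k\times\md D_{Vg}^{Ul}$ is nonempty. We set $B_1=I$ if $k=2$ and $B_2=I$ if $l=2$. The class $\md D$ is convex, and on it
\begin{equation}\label{bd}
\int\Tr F\,dm\le C,\qquad \Tr g\le C\Tr U .
\end{equation}
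Here and below $C$ denotes positive constants that depend only on $d,\tau,\md D$.

\begin{ozn}
The \emph{minimax error} is $\Delta^*=\inf\sup\E|A_E\xi-\widetilde A|^2$, where the infimum is over all measurable estimates and the supremum is over all models with densities in $\md D$. A pair that maximizes $\Delta(F,g)$ on $\md D$ is \emph{least favourable}.
\end{ozn}

\begin{ozn}
Let $\md R(u)=\sup_{\md D}\Delta(u;F,g)$. A characteristic $u\in\md U$ is \emph{minimax} if $\md R(u)=\Delta^*$. A triple $(u;F,g)\in\md U\times\md D$ is a \emph{saddle point} if $\md R(u)=\Delta(u;F,g)=\Delta(F,g)$.
\end{ozn}

The class $\md D$ need not be compact: power can concentrate on null sets of frequencies, or escape along the basis $(e_n)$. We show that neither helps the maximizing player.

Let $\md C$ be the separable space of continuous functions from $\mathbb T$ to the compact operators on $K$. Its dual consists of the trace class valued measures of bounded variation, and the trace class, being a separable dual, has the Radon--Nikodym property \cite{DU}. Hence every positive bounded functional on $\md C$ has the form
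\begin{equation}\label{fun}
Y\mapsto\int\Tr(YF)\,dm+\int\Tr(YF')\,d\sigma ,
\end{equation}
where $F$ is a spectral density, $\sigma$ is a finite singular measure, $F'\ge0$ and $\Tr F'=1$. By \eqref{bd}, the weak-$*$ closure $\overline{\md D}$ of $\md D$ in $\md C^*\times\md C^*$ is convex, compact and metrizable.

\begin{lema}\label{dom}
The second component of any point of $\overline{\md D}$ has no singular part. The densities $F,g$ of the absolutely continuous parts of the two components satisfy $F\le F^0$ and $g\le g^0$ for some $(F^0,g^0)\in\md D$.
\end{lema}

\begin{proof}
Let $(F^{(n)},g^{(n)})\in\md D$ converge to the given point. Take a bounded operator $B\ge0$ and a continuous function $\chi\ge0$. Approximating $B$ from below by nonnegative operators of finite rank, we obtain
\begin{equation}\label{fatou}
\int\chi\Tr(BF)\,dm+\int\chi\Tr(BF')\,d\sigma\le\liminf_n\int\chi\Tr(BF^{(n)})\,dm .
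\end{equation}
The same holds for the noise. With $B=I$, this and \eqref{bd} show that the noise has no singular part.

Take $\chi=1$ in \eqref{fatou}. With $B$ of rank one if $k=1,3$, and $B=B_1$ if $k=2,4$, we see that $F$ satisfies the constraints of its class with $\le$ in place of $=$. Adding a suitable constant nonnegative trace class operator gives $F^0$.

For $l=1,3$ the constraints on the noise are expressed by the test functions $\chi x^{\otimes2}\in\md C$. They pass to the limit, and we take $g^0=g$. For $l=2,4$ the functions $\Tr(B_2g^{(n)})$ are uniformly integrable. A subsequence converges weakly to a function $\psi$ with the same bounds and the same integral, and $\Tr(B_2g)\le\psi$ by \eqref{fatou}. Take
$g^0=g+(\psi-\Tr(B_2g))\,e_1^{\otimes2}/\la B_2e_1,e_1\ra$.
\end{proof}

We use Fan's minimax theorem \cite{Fan}: if a real function is continuous and concave on a compact convex set in one variable, and convex on a convex set in the other, then $\max\inf=\inf\max$. For $u\in\md U_0$ the functions $u^{\otimes2}$ and $h^{\otimes2}$ belong to $\md C$. So \eqref{err} extends to a continuous affine function on $\overline{\md D}$, and the extension is convex in $u$. There is therefore a point of $\overline{\md D}$, with first component \eqref{fun} and second component $g$, for which
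\[
\inf_{\md U_0}\md R=\inf_{u\in\md U_0}\Big(\Delta(u;F,g)+\int\la F'u,u\ra\,d\sigma\Big).
\]
By Lemma \ref{appr} and dominated convergence, the right side equals $\Delta(F,g)$. Lemmas \ref{dom} and \ref{gauss} now give
\[
\inf_{\md U_0}\md R\le\Delta(F^0,g^0)\le\sup_{\md D}\Delta(\cdot,\cdot)\le\Delta^*\le\inf_{\md U_0}\md R .
\]
So all these numbers are equal. Also, $\md R(u)\ge\Delta(F^0,g^0)=\Delta^*$ for every $u\in\md U$.

Put $|x|_1^2=\la B_1^{-1}x,x\ra$ and $|x|_2^2=\la B_2^{-1}x,x\ra$. For a trace class operator $G\ge0$ and $n=1,2$,
\begin{equation}\label{rank}
\la Gx,x\ra\le\Tr(B_nG)\,|x|_n^2 ,
\end{equation}
with equality if and only if $|x|_n^2\,G=\Tr(B_nG)(B_n^{-1}x)^{\otimes2}$. To see this for $x\neq0$, compute the trace of $B_n^{1/2}GB_n^{1/2}$ in an orthonormal basis whose first vector is proportional to $B_n^{-1/2}x$. For $k\in\{2,4\}$ it follows that
\begin{equation}\label{supF}
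\sup_{F\in\md D_{f0}^k}(Fu,u)=pr^2,\qquad r=\operatorname*{ess\,sup}|u|_1 .
\end{equation}
In this case a minimizing sequence for $\md R$ is bounded in $L_\infty$. By weak compactness in $L_2$ and Mazur's lemma, suitable convex combinations of its tails converge a.e.\ to some $u\in\md U$. Convexity and dominated convergence give $\Delta(u;F,g)\le\Delta^*$ on $\md D$. This proves the next theorem.

\begin{thm}\label{t2}
{\rm(a)} For all $k,l\in\{1,2,3,4\}$, least favourable spectral densities exist and
\[
\Delta^*=\max_{(F,g)\in\md D}\Delta(F,g)=\inf_{u\in\md U_0}\md R(u)=\inf_{u\in\md U}\md R(u).
\]

{\rm(b)} If $k\in\{2,4\}$, a minimax characteristic exists. The saddle points are exactly the triples formed by a minimax characteristic and a least favourable pair.
\end{thm}

The restriction on $k$ in (b) cannot be dropped. In what follows,
\[
\mu=\int|w|\,dm=\frac{\Gamma(d+1)}{\Gamma(d/2+1)^2}.
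\]

\begin{exm}\label{e2}
Let $k\in\{1,3\}$, $l=1$, $E=[0,T)$, $a=e_1$, $p_n=n^{-4}$ and $P=\sum p_ne_n^{\otimes2}$. Let $V=U=Q=x^{\otimes2}$, where $x=\sum n^{-1}e_n$. Put $u^*=|w|e_1/(\mu w)$ and $\chi=1-|w|/\mu$. If $v$ is a bounded scalar function with $\int wv\,dm=0$, then $u^*+nve_n\in\md U$ and
\[
\md R(u^*+nve_n)\le\big(\mu^{-1}+n^{-1}\sup|v|\big)^2+\int|\chi-wv|^2dm .
\]
Take $wv=(\chi-\chi_\delta)1_{\{|w|>\delta\}}$, where $\chi_\delta$ is the mean of $\chi$ on $\{|w|>\delta\}$. Letting $n\to\infty$ and then $\delta\to0$, we get $\Delta^*\le\mu^{-2}$.

On the other hand, $F=|w|P/\mu$ is admissible, and $u^*$ satisfies \eqref{opt} for the pair $(F,0)$. By \eqref{pyth}, $(Fu,u)=\mu^{-2}+\|F^{1/2}(u-u^*)\|_2^2$ for all $u\in\md U$. Since $F$ is injective, only $u^*$ could be minimax. But its noise term $\int\chi^2dm$ is positive. So $\md U$ contains no minimax characteristic.
\end{exm}

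\subsection{Least favourable spectral densities in the classes with trace constraints}

Let $k,l\in\{2,4\}$ and $(u;F,g)\in\md U\times\md D$. Write
\[
\varphi=\Tr(B_1F),\quad \psi=\Tr(B_2g),\quad \psi_-=\Tr(B_2V),\quad \psi_+=\Tr(B_2U),
\]
and define $r$ by \eqref{supF}. Since $A\ne0$, we have $r>0$. The triple is a saddle point exactly when \eqref{opt} holds, $F$ maximizes $(Fu,u)$, and $g$ maximizes $(gh,h)$.

By \eqref{rank} and \eqref{supF}, the last two conditions mean that
\begin{equation}\label{c1}
F=r^{-2}\varphi\,(B_1^{-1}u)^{\otimes2},\qquad |h|_2^2\,g=\psi\,(B_2^{-1}h)^{\otimes2},
\end{equation}
and that $\psi$ maximizes $\int\psi|h|_2^2\,dm$ among the functions between $\psi_-$ and $\psi_+$ with integral $q$. The latter holds if and only if, for some $\beta\ge0$,
\begin{equation}\label{c2}
\psi=\psi_+\ \text{on }\{|h|_2>\beta\},\qquad \psi=\psi_-\ \text{on }\{|h|_2<\beta\}.
\end{equation}
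Indeed, \eqref{c2} gives $\int(\psi-\psi')(|h|_2^2-\beta^2)\,dm\ge0$ for every competitor $\psi'$. Conversely, let $\beta$ be the essential supremum of $|h|_2$ on $\{\psi<\psi_+\}$, or zero if this set is null. If the second part of \eqref{c2} failed, a transfer of mass would increase the integral.

Relations \eqref{c1} imply that $|u|_1=r$ wherever $\varphi>0$, and that $Fu=\varphi B_1^{-1}u$ and $gh=\psi B_2^{-1}h$. So \eqref{opt} becomes
\begin{equation}\label{c3}
\big(\varphi B_1^{-1}+|w|^2\psi B_2^{-1}\big)u=\bar w\big(\psi B_2^{-1}A+c\big).
\end{equation}

Now let $k=l=2$, and let $(u;F,g)$ be a saddle point. Take norms in \eqref{c3}, and use $\|u\|=r$ on $\{\varphi>0\}$ and $\|u\|\le r$ elsewhere. This gives
\begin{equation}\label{water}
\varphi=\big(r^{-1}|w|\,\|\psi A+c\|-|w|^2\psi\big)_+ .
\end{equation}

We next locate $c$. Let $K_0$ be the span of the functions $1_Ga_j$, where $G$ runs over the atoms of the algebra generated by $E_0,\dots,E_N$. Let $\md M_0$ be the finite dimensional space of $K_0$-valued elements of $\md M$. For the full gap, $\dim\md M_0\le(N+1)^2$. The orthogonal projection $\Pi_0$ onto $K_0$ commutes with multiplication by each $1_{E_j}$ and fixes $A$. Hence $\Pi_0u\in\md U$. Replacing $u$ by $\Pi_0u$ increases neither $\|u\|$ nor $\|h\|$, so $(\Pi_0u;F,g)$ is a saddle point too. It has the same $c$, by Theorem \ref{t1}(c). Equation \eqref{c3} for this point shows that $c\in\md M_0$.

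For $c'\in\md M_0$ and $r',\beta'\ge0$ define
\begin{multline}\label{Lam}
\Lambda(c',r',\beta')=pr'^2+q\beta'^2\\
+\int\min_{y\in K:\ \|y-A\|\le r'|w|}\Big\{\max_{\pm}\psi_\pm\,(\|y\|^2-\beta'^2)+2\re\la c',y\ra\Big\}dm .
\end{multline}
The expression in braces is continuous and convex in $y$, so the minimum is attained. It is strictly convex where $\psi_->0$. Insert $y=h$, and use \eqref{c2} and $(c',h)=0$. We obtain
\begin{equation}\label{up}
\Lambda(c',r,\beta)\le pr^2+\int\psi\|h\|^2dm=\Delta^* .
\end{equation}
In the other direction, take $c'=c$ and write $y=A-wx$ with $\|x\|\le r'$. The expression in braces is then at least
\begin{multline}\label{low}
\psi(\|y\|^2-\beta'^2)+2\re\la c,y\ra+\varphi(\|x\|^2-r'^2)\\
=\psi(\|h\|^2-\beta'^2)+2\re\la c,h\ra+\varphi(r^2-r'^2)+(\varphi+|w|^2\psi)\|x-u\|^2 ;
\end{multline}
the term linear in $x-u$ vanishes by \eqref{c3}. Integration gives $\Lambda(c,r',\beta')\ge\Delta^*$. Thus $(c,r,\beta)$ is a saddle point of $\Lambda$, with value $\Delta^*$.

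Suppose finally that $\psi_->0$ a.e., and let $(c',r',\beta')$ be any saddle point of $\Lambda$. Then $\Lambda(c,r',\beta')=\Delta^*$, so each inequality just used is an equality a.e.\ at the minimizing $y$. Hence $x=u$, $r'=r$, and \eqref{c2} holds with $\beta'$. Consequently \eqref{up} holds with $\beta'$, and it is an equality. So $h(\lambda)$ is the unique minimizer in \eqref{Lam} at $(c',r',\beta')$. Since $u$ was an arbitrary minimax characteristic, it is unique. We summarize.

\begin{thm}\label{t3}
{\rm(a)} Let $k,l\in\{2,4\}$. A triple $(u;F,g)\in\md U\times\md D$ is a saddle point if and only if \eqref{c1}--\eqref{c3} hold for some $c\in\md M$ and $\beta\ge0$. This system has a solution. Every least favourable $F$ has rank at most one a.e.

{\rm(b)} Let $k=l=2$. At every saddle point, $c\in\md M_0$ and \eqref{water} holds. The function $\Lambda$ has a saddle point on the finite dimensional set $\md M_0\times[0,\infty)^2$, and
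\[
\Delta^*=\max_{c\in\md M_0}\ \inf_{r,\beta\ge0}\Lambda(c,r,\beta).
\]
If $\Tr V>0$ a.e., the minimax characteristic is unique. It equals $(A-h)/w$, where $h(\lambda)$ is the minimizer in \eqref{Lam} at any saddle point of $\Lambda$.
\end{thm}

\begin{rem}
The proofs of Theorems \ref{t1}, \ref{t2} and \ref{t3} also apply to vector sequences, with $K=\mathbb C^n$. Let $n\ge3$, $k,l\in\{2,4\}$ and $A\notin w\md P$. Then $A/w$ is unbounded, so $h\ne0$ on a set of positive measure. On this set $\Phi$ has rank at most two, by \eqref{c1}. So even in finite dimension the minimality condition then fails at every least favourable pair.
\end{rem}

Without noise we recover an instance of the usual duality between $L_\infty$ and $L_1$ extremal problems.

\begin{nas}\label{free}
Let $k=2$ and $U=V=0$. Then $\Delta^*=pr^2$, where
\[
r=\min_{u\in\md U}\|u\|_\infty=\max_{c\in\md M_0\setminus\{0\}}\frac{|(A,c)|}{\|wc\|_1}.
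\]
\end{nas}

\begin{proof}
By \eqref{supF}, $\Delta^*=pr^2$ with $r$ the stated minimum. At a saddle point, $|(A,c')|=|(wu,c')|\le r\|wc'\|_1$ for all $c'\in\md M$. For the polynomial $c$ in \eqref{c3} we have $\bar wc=\varphi u$. Therefore $(A,c)=pr^2$ and $\|wc\|_1=pr$.
\end{proof}

\subsection{Minimax estimates for one missing period}

For one missing period and a noise of constant trace the solution is explicit. It is an interpolation analogue of Pinsker's filter \cite{Pin}.

\begin{nas}
Let $E=[0,T)$, $k=l=2$ and $\Tr V=\Tr U=q>0$. Define $\theta>0$ and $\kappa$ by
\[
\int|w|(\theta-|w|)_+\,dm=\frac pq,\qquad \kappa=\int\min(|w|,\theta)\,dm .
\]
Then $\Delta^*=q(\theta/\kappa-1)\|a\|^2$. The minimax estimate and a least favourable pair are given by
\[
h=\Big(1-\frac{\min(|w|,\theta)}\kappa\Big)a,\qquad
F=q|w|(\theta-|w|)_+\frac{a^{\otimes2}}{\|a\|^2},\qquad g=q\frac{a^{\otimes2}}{\|a\|^2}.
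\]
\end{nas}

\begin{proof}
The integral defining $\theta$ increases continuously and strictly from $0$ to $\infty$. The function $u=\min(|w|,\theta)a/(\kappa w)$ lies in $\md U$, and its norm is maximal on $\{|w|\le\theta\}$. So \eqref{c1} holds, and \eqref{c2} is automatic. Substitution verifies \eqref{opt} with $c=q(\theta/\kappa-1)a$. By \eqref{opt}, $(Fu,u)=(qh+c,A-h)$. Since $\int h\,dm=0$, the error equals $\la c,a\ra$.
\end{proof}

Without noise, Corollary \ref{free} gives $\Delta^*=p\|a\|^2/\mu^2$, attained by $h=(1-|w|/\mu)a$. For $d=1$ the error is $\pi^2p\|a\|^2/16$, and the period with index $n\tau$, $n\ne0$, receives the weight $1/(4n^2-1)$. By comparison, every $u\in\md U^-$ has $u_0=a$, and hence $\md R(u)\ge p\|a\|^2$.

\subsection{Minimax errors for long gaps}

In this subsection $E$ is the full gap, $k=2$, $l$ is arbitrary, and $\md D$ does not depend on $N$.

Let $\alpha\in C[0,1]$, $\alpha\not\equiv0$, and $a(t)=\alpha\big(t/((N+1)T)\big)$. Write $\widehat\gamma(x)=\int e^{ixy}\gamma(y)\,dy$. Let $\md G$ be the set of continuous functions $\gamma$ on $\mathbb R$ that vanish outside $[0,1]$ and satisfy $\frac1{2\pi}\int|x|^d|\widehat\gamma(x)|\,dx\le1$. Put
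\[
\nu_d(\alpha)=\sup_{\gamma\in\md G}\Big|\int_0^1\alpha\bar\gamma\,dy\Big|>0 .
\]
For $\alpha\equiv1$ this is a weighted Nikolskii constant. The second and third steps below use the periodization and compactness method known from limit theorems for such constants \cite{LL,DGT}.

\emph{Reduction.} By Theorem \ref{t2} and Minkowski's inequality, $\sqrt{\Delta^*}$ is a seminorm in $A$. Taking $u=RA$ and using \eqref{R} and \eqref{bd}, we get, for $N\ge1$,
\begin{equation}\label{pert}
\sqrt{\Delta^*}\le CN^{d+1}\max_j\|a_j\| .
\end{equation}
We may therefore replace $a_j$ by the constant function $\alpha(j/N)$, which changes $\sqrt{\Delta^*}$ by $o(N^{d+1})$. For these coefficients let $r_N=\min_{\md U}\|u\|_\infty$. By Corollary \ref{free},
\[
r_N=\sqrt T\,\max_c\frac{\big|\sum_{j=0}^N\alpha(j/N)\bar c_j\big|}{\int|wc|\,dm},
\]
where $c$ runs over the nonzero scalar polynomials with frequencies $0,\dots,N$.

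\emph{Lower bound for $r_N$.} If $\gamma\in\md G$, then $\widehat\gamma$ is integrable. The function $c(\lambda)=N\sum_{n}\widehat\gamma(N(\lambda+2\pi n))$ has the Fourier coefficients $\gamma(j/N)$. Since $|w(\lambda)|\le|\tau\lambda|^d$ on $\mathbb R$, we have $\int|wc|\,dm\le(\tau/N)^d$. Convergence of Riemann sums gives
\[
\liminf_N r_N/N^{d+1}\ge\sqrt T\,\tau^{-d}\nu_d(\alpha).
\]

\emph{Upper bound for $r_N$.} Normalize a maximizing $c$ by $\int|wc|\,dm=(\tau/N)^d$. By Bernstein's inequality, $|c|\ge\frac12\max|c|$ on an arc of length $1/N$. The integral of $|w|$ over any such arc is at least $C^{-1}N^{-d-1}$, so $\max|c|\le CN$. Also $m\{|w|<N^{-d}\}\le C/N$. Hence
\[
|c_j|\le\int|c|\,dm\le CN\,m\{|w|<N^{-d}\}+N^d\int|wc|\,dm\le C .
\]
The measures $\omega_N=N^{-1}\sum_jc_j\delta_{j/N}$ on $[0,1]$ thus have uniformly bounded variation, and
\[
r_N/N^{d+1}=\sqrt T\,\tau^{-d}\Big|\int\alpha\,d\bar\omega_N\Big| .
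\]
Together with the lower bound, this shows that $\nu_d(\alpha)<\infty$.

Let $\omega$ be a weak limit of a subsequence. Along this subsequence $\widehat\omega_N(x)=c(x/N)/N$ tends to $\widehat\omega(x)$, while $(N/\tau)^d|w(x/N)|\to|x|^d$. Fatou's lemma and the normalization give $\frac1{2\pi}\int|x|^d|\widehat\omega|\,dx\le1$. So $\widehat\omega$ is integrable, and $\omega$ has a density in $\md G$. We conclude that
\[
r_N/N^{d+1}\to\sqrt T\,\tau^{-d}\nu_d(\alpha).
\]

\emph{The noise.} By \eqref{supF}, $\Delta^*\ge pr_N^2$. For the opposite bound let $M=\lfloor\sqrt N\rfloor$, and let $u$ attain $r_{N+M}$ in the problem with $N+M$ in place of $N$. Put
\[
u'=\chi_Mu,\qquad \chi_M(\lambda)=\frac1{M+1}\sum_{n=0}^Me^{-in\lambda}.
\]
For $0\le j\le N$, the coefficient $(wu')_j$ is the average of $\alpha((j+n)/(N+M))$ over $0\le n\le M$. It equals $\alpha(j/N)+o(1)$ uniformly in $j$. By \eqref{pert} we may pass to the functional $A'=\Pi(wu')$, for which $u'$ is a characteristic. Its maximal error is at most
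\[
pr_{N+M}^2+C\int\big(\|A'\|^2+r_{N+M}^2|\chi_M|^2\big)\Tr U\,dm .
\]
Here $\|A'\|_\infty=O(N)$, $|\chi_M|\le1$ and $\chi_M\to0$ a.e. As $d\ge1$, the integral is $o(N^{2d+2})$. We have obtained the following result.

\begin{thm}\label{t4}
Let $E$ be the full gap, $k=2$ and $a(t)=\alpha\big(t/((N+1)T)\big)$, where $\alpha\in C[0,1]$, $\alpha\not\equiv0$. Then $0<\nu_d(\alpha)<\infty$ and, for each of the four classes of noises,
\[
\lim_{N\to\infty}\frac{\Delta^*}{N^{2d+2}}=\frac{pT}{\tau^{2d}}\,\nu_d(\alpha)^2 .
\]
\end{thm}

It remains to measure the gain from the observations that bridge the gap. Let $a\ne0$ be arbitrary, and put $\Delta^-=\inf_{\md U^-}\md R\ge\Delta^*$.

Take a minimax $u$, so that $p\|u\|_\infty^2\le\Delta^*$. Let $v'$ be its part with frequencies $N+1,\dots,N+\tau d$, and let $v=v'-R\Pi(wv')\in\md V$. By \eqref{R}, $\|v\|_\infty\le C(N+1)^d\|u\|_\infty$. The characteristic $u-v$ has zero coefficients at these frequencies. Backward recursion in $\Pi(w(u-v))=A$ then shows that $u-v\in\md U^-$. By Minkowski's inequality and \eqref{bd},
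\[
\sqrt{\Delta^-}\le\sqrt{\Delta^*}+C\|v\|_\infty\le C(N+1)^d\sqrt{\Delta^*}.
\]

For a lower bound take $A=e^{iN\lambda}e_1$. The monomial $(-1)^de^{i(N+\tau d)\lambda}e_1$ belongs to $\md U$, so $\Delta^*\le C$. For $0\le j\le N$ we have $b_j=\binom{n+d-1}{d-1}e_1$ if $j=N-n\tau$ with an integer $n$, and $b_j=0$ otherwise. Let $M=\lfloor N/2\rfloor$. Integrating any $u\in\md U^-$ against the Fej\'er kernel shifted to frequency $M$, we find for large $N$ that
\[
\|u\|_\infty\ge\sum_{j=0}^{2M}\Big(1-\frac{|j-M|}{M+1}\Big)\la b_j,e_1\ra\ge C^{-1}N^d .
\]
The last inequality holds because each $j\equiv N\pmod\tau$ in $[N/4,N/2]$ contributes at least $C^{-1}N^{d-1}$. By \eqref{supF}, $\Delta^-\ge C^{-1}N^{2d}$. For the finitely many remaining $N$ we use $\Delta^-\ge\Delta^*$. This proves our last theorem.

\begin{thm}\label{t5}
Let $E$ be the full gap, $k=2$ and $l\in\{1,2,3,4\}$. There is a constant $C=C(d,\tau,\md D)$ such that, for all $N\ge0$,
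\[
C^{-1}(N+1)^{2d}\le\sup_{a\ne0}\frac{\Delta^-}{\Delta^*}\le C(N+1)^{2d}.
\]
\end{thm}

\section{Conclusions}

Interpolation of a process with periodically correlated increments from noisy observations requires no invertibility of the spectral densities. The optimal estimate and its error are determined by one polynomial $c^0$, the solution of \eqref{ceq}.

Under the assumptions of Section \ref{s3}, least favourable densities exist in all sixteen pairs of classes, and linear estimates approach the minimax error of all measurable estimates. Under trace constraints the least favourable signal has rank at most one, and the minimax error is the value of a finite dimensional game. For the full gap and a trace constraint on the signal, the combinations of observations that bridge the gap reduce the maximal error by a factor of order up to $N^{2d}$. An explicit description of the least favourable densities for $\md D_{f0}^1$ and $\md D_{f0}^3$ is left open.

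\end{document}
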